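\documentclass[10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}}

\title{\LARGE \bf On the Time Needed to Stabilize Many Spin-$\frac12$ Systems\\ with One Feedback Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ noninteracting spin-$\frac12$ systems, each under its own continuous measurement of fixed strength, and all coupled equally to one feedback field. Any product of eigenstates can be stabilized almost surely, at an exponential rate independent of $n$. We study the least expected time $T_n$ needed to reach fidelity $1/2$ with such a target from the maximally mixed state, over all causal controls of unlimited amplitude. Suppose that the Larmor frequencies are bounded, the measurement strengths are bounded above and below, and the efficiencies are bounded away from $0$ and $1$. We prove that $T_n=2^{n+o(n)}$, so that no feedback improves on the exponential cost of blind trial and error. For identical spins with imperfect detection we obtain $T_n=2^n\exp(-n^{1/2+o(1)})$. For identical spins with perfect detection the time remains exponential, but with a smaller base: $(1+c)^n\le T_n\le(2-c)^n$ for some $c>0$ and all large $n$.
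\end{abstract}

\section{Introduction}
A continuously monitored quantum system is described by Belavkin's filtering equation~\cite{bel}. A nondemolition measurement drives it to a random eigenstate, and Hamiltonian feedback can make the outcome deterministic~\cite{vhsm,mvh}. Liang, Amini and Mason~\cite{lam18} proved that a spin-$\frac12$ system can be stabilized in this way at an exponential rate. Their argument has two parts. The support theorem shows that the trajectory enters every neighborhood of the target, and a local Lyapunov function then gives the rate. This scheme has been extended to $N$-level systems~\cite{lam19} and to multi-qubit systems with several measurement channels and a single control input~\cite{ghz}. See~\cite{csr} for a different approach and~\cite{review} for a recent review.

The purpose of such rates is to tell how fast a state can be prepared. However, a Lyapunov exponent describes only the final approach, and the support theorem does not quantify the time spent before it. For one spin this time is a constant. For a register of $n$ spins, its growth with $n$ decides whether the method can be used.

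Feedback for monitored registers has been studied with arbitrary permutations of the basis~\cite{cwj} and with one control per qubit~\cite{caal}. With one control per qubit, a product of eigenstates is prepared in time $O(\log n)$, by measuring and flipping the wrong spins. Here we take $n$ copies of the system of~\cite{lam18} and give them the \emph{same} input. There are reasons to hope that this suffices. For closed ensembles, a common field can exploit differences between Larmor frequencies to control and stabilize the spins~\cite{lk,bpr,cg}. Under monitoring, the independent records distinguish even identical spins, and the controller knows the conditional state of each one. Open-loop control leaves the maximally mixed state invariant on average, but feedback does not. Classical relatives of this problem include collective ratchets~\cite{cdp}, stochastic cooling~\cite{vdm} and the synchronization of random populations~\cite{cfo}. We know of no earlier estimate of the optimal preparation time $T_n$ in the present setting.

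We prove three results, all for large $n$.
\begin{enumerate}
\item Suppose that the parameters of the spins, which may all differ, satisfy the uniform bounds (H) below. In particular, detection is imperfect. Then
\[
2^n e^{-Cn^{4/5}\log^2n}\le T_n\le C\,2^n\log n .
\]
The upper bound comes from scrambling the register until the target appears by chance. In subexponential time, no control even creates a macroscopic polarization from the maximally mixed state.
\item For identical spins with efficiency $0<\eta<1$, feedback gains a stretched exponential factor and no more:
\[
2^ne^{-C\sqrt n\log^2n}\le T_n\le 2^ne^{-c\sqrt n}.
\]
\item For identical spins with $\eta=1$, feedback gains an exponential factor, but the time is still exponential:
\[
(1+c)^n\le T_n\le(2-c)^n .
\]
\end{enumerate}
The lower bounds hold for all causal controls. The upper bounds use instantaneous pulses, and those in 2) and 3) also use direct feedback of the photocurrents. A different discontinuity at $\eta=1$, for the purification exponents of one qubit, is described in~\cite{lwlm}.

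Section~\ref{sec-pre} presents the model and a moving frame in which its drift is triangular. Section~\ref{sec-qsr} analyzes trial and error. Sections~\ref{sec-imp} and~\ref{sec-perf} prove the lower bounds for imperfect and perfect detection. Section~\ref{sec-design} constructs the feedback that beats trial and error.

\section{Preliminaries}\label{sec-pre}

\subsection{System description}
Let $W_1,\dots,W_n$ be independent Wiener processes with respect to a filtration $(\mathcal F_t)$. The register is in a product state, and the Bloch vector $r_i$ of spin $i$ evolves in the unit ball of $\mathbb R^3$ according to
\begin{equation}\label{lab}
dr_i=\big[(u_t+\omega_i\ee_z)\times r_i-\mu_i(r_i-z_i\ee_z)\big]dt+\sqrt{2\eta_i\mu_i}\,(\ee_z-z_ir_i)\,dW_i,\qquad z_i=\ee_z\cdot r_i .
\end{equation}
Here $\omega_i$ is the Larmor frequency, $2\mu_i>0$ the measurement strength, $\eta_i\in(0,1]$ the efficiency, and $u_t\in\mathbb R^3$ the common field. For $n=1$ and $u_t$ along the $y$-axis, this is the model of~\cite{lam18}.

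As is customary (see e.g.~\cite{jac}), we regard the control as a rotation of the measurement axis. Let $R_t$ be the rotation generated by $u$, replace $r_i$ by $R_t^\top r_i$, and put $a_t=R_t^\top\ee_z$. Then
\begin{equation}\label{sme}
dr_i=\big[\omega_i\,a\times r_i-\mu_i(r_i-z_ia)\big]dt+\sqrt{2\eta_i\mu_i}\,(a-z_ir_i)\,dW_i,\qquad z_i=a\cdot r_i .
\end{equation}

\begin{defi}
An \emph{admissible control} is any progressively measurable process $a_t$ of unit vectors. The filtration is arbitrary.
\end{defi}

This class includes unbounded fields, pulses, direct feedback of the photocurrents, and controllers with memory or extra randomness.

The target is a product of eigenstates, $z_i=\varsigma_i\in\{\pm1\}$. Equation~\eqref{sme} is invariant under $(r_i,W_i)\mapsto(-r_i,-W_i)$ for each $i$, so we may take all $\varsigma_i=1$. The fidelity with the target and the Bures distance to it are
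\[
F_t=\prod_{i=1}^n\frac{1+z_i(t)}2,\qquad d_B(t)=\big(2-2\sqrt{F_t}\big)^{1/2}.
\]

\begin{defi}
The \emph{preparation time} $T_n$ is the infimum of $\E\tau$ over all admissible controls and all stopping times $\tau$ with $F_\tau\ge1/2$ a.s., starting from $r_1=\dots=r_n=0$.
\end{defi}

We work in two settings. Either the spins are \emph{identical}, with fixed parameters $(\omega,\mu,\eta)$, or for some fixed $\Lambda$ and all $i$,
\begin{equation}\tag{H}
|\omega_i|\le\Lambda,\qquad \Lambda^{-1}\le\mu_i\le\Lambda,\qquad \Lambda^{-1}\le\eta_i\le1-\Lambda^{-1}.
\end{equation}

\begin{nota}
The drift of an It\^o process $V$ is written $\LL V$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\Lambda$, or on $(\mu,\eta)$ for identical spins. All statements are for $n$ sufficiently large in terms of the same data.
\end{nota}

\subsection{A moving frame}
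Fix reference parameters $(\omega,\mu)$. Let $G_{\sigma,t}$ be the propagator from time $\sigma$ to time $t$ of
\[
\dot r=\mathcal A_tr:=\omega\,a_t\times r-\mu\big(r-(a_t\cdot r)a_t\big).
\]
The drift in~\eqref{sme} is $\mathcal A_tr_i+E_i$, where $E_i=(\omega_i-\omega)\,a\times r_i-(\mu_i-\mu)(r_i-z_ia)$. Given a unit vector $\ee$, write
\[
r_i=Z_i\ee+X_i,\qquad a=\chi\ee+s,\qquad X_i,s\in\ee^\perp,
\]
and let $B=\mathrm{Id}-ss^\top$ on $\ee^\perp$. Note that $\chi^2+|s|^2=1$ and $\chi^2\,\mathrm{Id}\le B\le \mathrm{Id}$. If $(\omega_i,\mu_i)$ is within distance $\delta$ of $(\omega,\mu)$, then, since $E_i\perp a$,
\begin{equation}\label{mis}
|E_i|\le\delta\min\{1,|s|+|X_i|\},\qquad |E_i\cdot\ee|\le|s|\,|E_i| .
\end{equation}

\begin{lem}\label{frame}
Let $\sigma$ be a finite stopping time and $\ee$ an $\mathcal F_\sigma$-measurable unit vector. There is an adapted absolutely continuous rotation $Q_t$, with $Q_\sigma=\mathrm{Id}$, such that after replacing $r_i,a$ by $Qr_i,Qa$,
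\begin{equation}\label{tri}
\begin{aligned}
dX_i&=(-\mu BX_i+E_i^\perp)\,dt+\sqrt{2\eta_i\mu_i}\,v_i\,dW_i, & v_i&=s-z_iX_i,\\
dZ_i&=(-\mu|s|^2Z_i+2\mu\chi\,s\cdot X_i+E_i\cdot\ee)\,dt+\sqrt{2\eta_i\mu_i}\,\xi_i\,dW_i,\quad & \xi_i&=\chi-z_iZ_i,
\end{aligned}
\end{equation}
where $E_i^\perp$ is the component of $E_i$ in $\ee^\perp$. Moreover $|G_{\sigma,t}\ee|=\exp(-\mu\int_\sigma^t|s|^2)$. Every progressively measurable choice of the rotated axis comes from an admissible control.
\end{lem}

\proof
Define the skew-symmetric map $K(a)r=\mu(a\cdot\ee)[(a\cdot r)\ee-(\ee\cdot r)a]-\omega\,a\times r$, and solve $\dot Q=K(Qa_t)Q$. The rotated variables satisfy~\eqref{sme} with the additional drift $K(a)r_i$. For $X\in\ee^\perp$,
\[
(\mathcal A+K)\ee=-\mu|s|^2\ee,\qquad(\mathcal A+K)X=-\mu BX+2\mu\chi(s\cdot X)\ee .
\]
This gives~\eqref{tri} and the formula for $|G_{\sigma,t}\ee|$. If the rotated axis $\tilde a$ is prescribed, solve $\dot Q=K(\tilde a)Q$ and take $a=Q^\top\tilde a$.\hfill$\square$

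\section{State Reduction and Trial and Error}\label{sec-qsr}
While the axis is constant, $dz_i=\sqrt{2\eta_i\mu_i}(1-z_i^2)dW_i$. Hence products of affine functions of distinct $z_i$ are martingales. By~\cite[Theorem III.1]{lam18} and its proof, $e^{\eta_i\mu_it}(1-z_i^2)^{1/2}$ is a nonnegative martingale, and $z_i\to\pm1$ a.s. Call the register \emph{$\epsilon$-settled} if $1-|z_i|\le\epsilon$ for all $i$. It fails to be $\epsilon$-settled at time $t$ with probability at most $n\epsilon^{-1/2}e^{-ct}$. Therefore, from any state,
\begin{equation}\label{settle}
\E[\text{time to become $\epsilon$-settled}]\le C\log(n/\epsilon).
\end{equation}

\begin{thm}[Trial and error]\label{trial}
Assume (H), or that the spins are identical. Apply a $\pi/2$ pulse about the $y$-axis whenever the register is $n^{-2}$-settled and some $z_i$ is negative, and apply no field otherwise. Then, from any product state,
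\[
\limsup_{t\to\infty}\frac1t\log d_B(t)\le-\min_i\eta_i\mu_i\qquad a.s.
\]
Moreover $T_n\le C2^n\log n$.
\end{thm}

\proof
Take the instant just after a pulse as time $0$, and let $\sigma\le\infty$ be the time of the next pulse. We have $|z_i(0)|\le\sqrt2/n$, so $F_0\ge c2^{-n}$. Let $F^i$ be the product $F$ with $1+z_i$ replaced by $1-z_i$. Then $F^i_0\le2F_0$, and $F\le n^{-2}\sum_iF^i$ just before the next pulse. Optional stopping gives $F_0\le\PP(\sigma=\infty)+2F_0/n$.

Thus each pulse is the last one with conditional probability at least $c2^{-n}$, and the expected number of pulses is at most $C2^n$. After the last pulse the register converges to a product of eigenstates. This limit is the target, since any other would trigger a pulse. The exponent follows from $d_B^2\le\sum_i(1-z_i)$ and the martingale convergence theorem. Finally, by~\eqref{settle}, the register is settled with all signs positive after an expected time at most $C2^n\log n$, and then $F\ge1/2$.\hfill$\square$

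\section{Lower Bound under Imperfect Detection}\label{sec-imp}
For identical spins, $\prod_i(1+b_t\cdot r_i)$ is a martingale under any feedback if $b_t$ solves the adjoint equation $\dot b=-\mathcal A_t^\top b$. It is nonnegative while $|b_t|\le1$. Keeping $b_t$ in the ball requires tuning $b_0$ to the future of the control with exponential precision. A union bound over $b_0$ therefore loses a factor $e^{Ct}$, and is useless beyond times of order $n$.

We remove this loss by integrating over the unstable directions of $b$. This is a form of the method of mixtures~\cite{rob}, combined with Stein's integration by parts~\cite{stein}. The error term is absorbed by the coherence that is lost to undetected light.

\subsection{Two families of supermartingales}
Assume (H). Let $m$ be large and $\epsilon=m^{-1/2}$. A \emph{group} is a set $I$ of at most $m$ spins whose pairs $(\omega_i,\mu_i)$ lie within $\delta=\epsilon^{3/2}$ of the pair $(\omega,\mu)$ of one of them. This pair defines the propagator $G$ of the group. Put
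\[
P_t(b)=\prod_{i\in I}\big(1+b\cdot r_i(t)\big),\qquad\Pi_t(\lambda)=\max_{|b|\le\lambda}P_t(b),\qquad 0<\lambda\le1 .
\]
An \emph{$I$-supermartingale} is a nonnegative It\^o process with nonpositive drift, driven only by the $W_i$ with $i\in I$. A product of such processes over disjoint groups is a supermartingale. Below, $\sigma$ is a bounded stopping time.

\begin{lem}\label{short}
Fix $t_1>0$. There is an $I$-supermartingale $(N_t)_{t\ge\sigma}$ such that $N_\sigma\le e^{C\sqrt m}\,\Pi_\sigma(\lambda)$ and
\[
N_t\ge P_t(b)\quad\text{whenever }\ \sigma\le t\le\sigma+t_1,\quad |b|\le1,\quad|G_{\sigma,t}^\top b|\le\lambda .
\]
Here $C$, and the required size of $m$, also depend on $t_1$.
\end{lem}

\proof
Take an $\epsilon$-net of the ball of radius $\lambda$ with at most $C\epsilon^{-3}$ points. For $b'$ in the net put $b_t=(G_{\sigma,t}^\top)^{-1}b'$. By Lemma~\ref{prop} in the appendix, $|b_t|$ is nondecreasing, and $\|G_{\sigma,t}^{-1}\|\le C_0:=e^{\Lambda t_1}$ up to time $\sigma+t_1$. Consider
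\[
\prod_{i\in I}(h_t+b_t\cdot r_i),\qquad h_t=1+2C_0\epsilon+2\epsilon(\sigma+t_1-t),
\]
stopped at time $\sigma+t_1$ or when $|b_t|=1+2C_0\epsilon$. Each factor is nonnegative and has drift $-2\epsilon+b_t\cdot E_i\le0$. Let $N$ be the sum of these products over the net. Then $N_\sigma\le C\epsilon^{-3}h_\sigma^m\,\Pi_\sigma(\lambda)$.

Given $t$ and $b$ as in the statement, choose $b'$ within $\epsilon$ of $G_{\sigma,t}^\top b$. Then $|b_t-b|\le C_0\epsilon$. The corresponding product has not been stopped before $t$, and it dominates $P_t(b)$ factor by factor.\hfill$\square$

The next lemma is the main estimate. It places no restriction on $t-\sigma$.

\begin{lem}\label{long}
Let the unit vector $\ee$ and the number $\theta\in(0,1]$ be $\mathcal F_\sigma$-measurable. There is an $I$-supermartingale $(N_t)_{t\ge\sigma}$ such that
\[
N_\sigma\le e^{C\sqrt m\log m}\max\{P_\sigma(b):|b|\le\lambda,\ |b\cdot\ee|\le\theta\lambda\},
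\]
and $N_t\ge\Pi_t(\lambda)$ whenever $1/4\le|G_{\sigma,t}\ee|\le\theta$.
\end{lem}

\proof
We use the frame of Lemma~\ref{frame}, which leaves $\Pi_t(\lambda)$ unchanged. Put $g_t=|G_{\sigma,t}\ee|$ and stop all processes when $g_t=1/4$.

\textbf{Step 1: construction.} By~\eqref{mis}, \eqref{tri} and $|v_i|\le|s|+|X_i|$,
\begin{equation}\label{diss}
\LL|X_i|^2\le-\big(2\mu_i(1-\eta_i)-C\delta\big)|X_i|^2+C|s||X_i|+C|s|^2\le-c_1|X_i|^2+C_1|s|^2 .
\end{equation}
This is the only place where imperfect detection is used. Set $\kappa=1/\epsilon$ and $\zeta=(1-\epsilon)/(1+\epsilon)$. For $\beta\in\epsilon\mathbb Z\cap[-\theta,\theta]$ let $\beta_t=\beta/g_t$, so that $\dot\beta_t=\mu|s|^2\beta_t$. With constants $C_2,C_3$ to be chosen, define for $\gamma\in\ee^\perp$
\begin{align*}
w(\gamma)&=\big((1+2\epsilon)^2-\beta_t^2-\zeta|\gamma|^2\big)_+, \qquad\qquad h_t=1+5\epsilon+C_3\epsilon\log(4g_t),\\
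\psi_i(\gamma)&=h_t+\lambda(\beta_tZ_i+\gamma\cdot X_i)+C_2\epsilon|X_i|^2,\\
\Psi^\beta_t&=\int_{\ee^\perp}w^\kappa\,\Phi\,d\gamma,\qquad \Phi=\prod_{i\in I}\psi_i .
\end{align*}
Where $w>0$, the number $\varrho=|\beta_t\ee+\gamma|$ is at most $\varrho_*:=(1+2\epsilon)/\sqrt\zeta\le1+4\epsilon$. There we have
\begin{equation}\label{pos}
\psi_i\ge\epsilon+\varrho_*-\varrho>0,\qquad w\le\zeta(\varrho_*^2-\varrho^2)\le3\psi_i .
\end{equation}

\textbf{Step 2: the drift is nonpositive.} On $\{w>0\}$ put
\[
A=\nabla_\gamma\log\Phi=\lambda\sum_i\frac{X_i}{\psi_i},\qquad D=\lambda\sum_i\frac{E_i^\perp}{\psi_i},\qquad U=\sum_i\frac{|X_i|^2+|s|^2}{\psi_i},\qquad\tilde w=\frac{w}{2\kappa(1-\epsilon)} .
\]
By~\eqref{pos}, $\tilde w\le C\epsilon\psi_i$ for every $i$. In this step $C$ does not depend on $C_2,C_3$.

Since $\Phi$ is a polynomial in $\gamma$, It\^o's formula applies under the integral. Distinct $\psi_i$ have no cross variation, so
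\begin{equation}\label{drift}
\LL\Psi^\beta=\int w^\kappa\Phi\Big\{-\frac{\mu\beta_t^2|s|^2}{(1-\epsilon)\tilde w}+2\mu\chi\beta_t\,s\cdot A-\mu\,\gamma\cdot BA+\gamma\cdot D+J\Big\}d\gamma,
\end{equation}
where $J=\sum_i\psi_i^{-1}\big(\dot h_t+C_2\epsilon\LL|X_i|^2+\lambda\beta_tE_i\cdot\ee\big)$. Because $\zeta(\kappa+1)=\kappa(1-\epsilon)$, we have $\gamma w^\kappa=-\nabla(\tilde ww^\kappa)$. Hence, for a vector field $V$ that is smooth on the support of $w$,
\begin{equation}\label{ibp}
\int w^\kappa\Phi\;\gamma\cdot V\,d\gamma=\int w^\kappa\Phi\;\tilde w\,(A\cdot V+\operatorname{div}V)\,d\gamma .
\end{equation}
For $V=-\mu BA$ we have $\operatorname{div}V\le\mu\sum_i|X_i|^2/\psi_i^2$. So $-\mu\gamma\cdot BA$ may be replaced in~\eqref{drift} by the upper bound
\[
-\mu\chi^2\tilde w|A|^2+C\epsilon U .
\]

We claim that $\gamma\cdot D$ may likewise be replaced by $\epsilon\mu\chi^2\tilde w|A|^2+C\epsilon U$. If $\chi^2<1/2$, then $|s|^2>1/2$, and~\eqref{mis} gives $|\gamma\cdot D|\le4\delta U$ directly. If $\chi^2\ge1/2$, apply~\eqref{ibp} to $V=D$. By~\eqref{mis}, $\tilde w\,|\operatorname{div}D|\le C\epsilon U$, and
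\[
\tilde w|D|^2\le\Big(\sum_i\frac{\tilde w}{\psi_i}\Big)\Big(\sum_i\frac{|E_i|^2}{\psi_i}\Big)\le C\epsilon m\delta^2U=C\epsilon^2U .
\]
The claim then follows from $A\cdot D\le\epsilon\mu\chi^2|A|^2+|D|^2/(2\epsilon\mu)$.

After these replacements, the terms containing $A$ complete a square, and the expression in braces becomes
\[
-\frac{\mu}{(1-\epsilon)\tilde w}\,\big|\beta_ts-(1-\epsilon)\tilde w\chi A\big|^2+C\epsilon U+J .
\]
By~\eqref{mis} and~\eqref{diss},
\[
J\le C\epsilon U+\epsilon\sum_i\psi_i^{-1}\big[(C_1C_2-\mu C_3)|s|^2-c_1C_2|X_i|^2\big].
\]
Choosing first $C_2$ and then $C_3$ large gives $\LL\Psi^\beta\le0$.

\textbf{Step 3: comparison with $P$.} Let $N=\epsilon^{-\kappa-2}\sum_\beta\Psi^\beta$. Put $H=h_\sigma+C_2\epsilon=1+O(\epsilon)$, so that $H\ge\varrho_*$. At time $\sigma$, where $w>0$, we have $\psi_i\le H(1+b\cdot r_i)$ with $b=\lambda(\beta\ee+\gamma)/H$. This $b$ satisfies $|b|\le\lambda$ and $|b\cdot\ee|\le\theta\lambda$. Since $w^\kappa\le e^4$, $H^m\le e^{C\sqrt m}$, and there are at most $3/\epsilon$ values of $\beta$, the bound on $N_\sigma$ follows.

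Now let $1/4\le g_t\le\theta$ and $b=\lambda(\beta_*\ee+\gamma_*)$ with $\beta_*^2+|\gamma_*|^2\le1$. Choose $\beta\in\epsilon\mathbb Z$ by rounding $g_t\beta_*$ toward zero. Then $|\beta|\le\theta$, $|\beta_t|\le|\beta_*|$ and $|\beta_t-\beta_*|\le4\epsilon$. On the disk $|\gamma-\gamma_*|\le\epsilon$ we have $w\ge\epsilon$ and $\psi_i\ge1+b\cdot r_i$. Thus $\Psi^\beta_t\ge\epsilon^{\kappa+2}P_t(b)$.\hfill$\square$

\subsection{No feedback changes the base $2$}

\begin{thm}\label{main}
Assume (H). For every initial product state, every admissible control, every $T>0$ and every stopping time $\tau\le T$,
\begin{equation}\label{key}
\E\Big[\max_{|b|\le1}\prod_{i=1}^n\big(1+b\cdot r_i(\tau)\big)\Big]\le e^{\mathcal E_n}\Big(T+\prod_{i=1}^n\big(1+|r_i(0)|\big)\Big),
\end{equation}
where $\mathcal E_n=Cn^{4/5}\log^2n$. If all pairs $(\omega_i,\mu_i)$ coincide, one may take $\mathcal E_n=C\sqrt n\log^2n$. In both cases $T_n\ge2^ne^{-2\mathcal E_n}$.
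\end{thm}

\proof
We cut time into epochs, during each of which all groups lose a fixed fraction of their memory.

\textbf{Step 1: groups and epochs.} If the pairs coincide, use $M=1$ group with $m=n$. Otherwise take $m=\lceil n^{2/5}\rceil$, cover the parameter range by $C\delta^{-2}$ cells of diameter $\delta$, and split each cell into groups. The number of groups is then $M\le n/m+Cm^{3/2}$, so $M\sqrt m\le Cn^{4/5}$. Let $\boldsymbol\Pi_t(\lambda)$ be the product of the $\Pi_t(\lambda)$ over the groups. It suffices to bound $\E\,\boldsymbol\Pi_\tau(1)$.

Take $\theta_0<1$ from Lemma~\ref{prop} and put $\theta_1=(1+\theta_0)/2$. Fix $t_1$ such that $e^{-t_1/(2\Lambda)}\le\min\{1/4,\theta_1-\theta_0\}$. Set $\tau_0=0$ and $\sigma_k=\tau_k+t_1$. For each group $I$, let $\ell^I_1\ge\ell^I_2$ be the two largest singular values of $G^I_{\tau_k,\sigma_k}$, and let $\ee^I$ be a measurably chosen unit left singular vector for $\ell_1^I$. By Lemma~\ref{prop}, $\ell_2^I\le\min\{1/4,\theta_1-\theta_0\}$. Define
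\[
\tau_{k+1}=\inf\big\{t\ge\sigma_k:\ \min_I|G^I_{\sigma_k,t}\ee^I|=1/4\big\}\le\infty .
\]
If $\tau_{k+1}<\infty$, a group attaining the minimum has $\|G^I_{\tau_k,\tau_{k+1}}\|\le1/4+\ell_2^I\le1/2$. By Lemma~\ref{prop}, \emph{every} group then satisfies
\begin{equation}\label{contr}
\ell_1^I\,|G^I_{\sigma_k,\tau_{k+1}}\ee^I|\le\|G^I_{\tau_k,\tau_{k+1}}\|\le\theta_0 .
\end{equation}

\textbf{Step 2: one epoch.} Put $f_k(\lambda)=\E[\boldsymbol\Pi_{\tau_k}(\lambda);\tau_k\le T]$ and $\mathcal K=e^{CM\sqrt m\log m}$. We claim that
\begin{equation}\label{rec}
f_{k+1}(\lambda)\le\mathcal Kf_k(\theta_1\lambda),\qquad\E[\boldsymbol\Pi_\tau(1);\tau_k\le\tau<\tau_{k+1}]\le\mathcal Kf_k(1).
\end{equation}
We work on the event $\{\tau_k\le T\}$. For the first inequality, apply Lemma~\ref{long} to each group at time $\sigma_k$, with $\theta^I=\min\{1,\theta_0/\ell_1^I\}$. By~\eqref{contr}, the product of the resulting supermartingales dominates $\boldsymbol\Pi(\lambda)$ at time $\tau_{k+1}$. The vectors $b$ in the bound for its initial value satisfy
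\[
|(G^I_{\tau_k,\sigma_k})^\top b|\le\ell_1^I|b\cdot\ee^I|+\ell_2^I|b|\le\theta_1\lambda .
\]
Now apply Lemma~\ref{short} to each group at time $\tau_k$, with radius $\theta_1\lambda$. Optional stopping for the two product supermartingales gives the first inequality.

For the second, use Lemma~\ref{short} alone on $\{\tau_k\le\tau<\sigma_k\}$. On $\{\sigma_k\le\tau<\tau_{k+1}\}$, use Lemma~\ref{long} with $\theta=1$ and then Lemma~\ref{short}. In both cases the radius is $1$, which is allowed because $\|G\|\le1$.

\textbf{Step 3: summation.} Take $L\le C\log n$ with $\theta_1^L\le1/n$. Since $\boldsymbol\Pi_t(1/n)\le e$ always, \eqref{rec} gives $f_k(1)\le e\mathcal K^L$ for $k>L$. For $k\le L$ it gives $f_k(1)\le\mathcal K^L\prod_i(1+|r_i(0)|)$. Only indices $k\le T/t_1$ occur. Summing the second inequality of~\eqref{rec} proves~\eqref{key}.

Finally, let $r_i(0)=0$ and $F_\tau\ge1/2$ a.s. Apply~\eqref{key} to $\tau\wedge T$ with $T=2\E\tau$. The maximum in~\eqref{key} is at least $2^nF$, and $\PP(\tau\le T)\ge1/2$. Hence $2^n/4\le e^{\mathcal E_n}(T+1)$.\hfill$\square$

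We note four consequences, all under (H).
\begin{enumerate}
\item The bound $\E\tau\ge2^{n-o(n)}$ persists for all initial states with $|r_i(0)|\le\varrho$, where $\varrho<1$ is fixed. At the exponential scale, removing independent errors of probability $1\%$ is as hard as starting from a random register.
\item Let $\bar r=\frac1n\sum_ir_i$ and $0<\nu\le1$. If $|\bar r|\ge\nu$, take $b=\nu\bar r/(2|\bar r|)$ and use $\log(1+x)\ge x-x^2$ for $|x|\le 1/2$. From the maximally mixed state, this gives
\[
\PP\big(\sup\nolimits_{t\le T}|\bar r_t|\ge\nu\big)\le(1+T)\,e^{\mathcal E_n-n\nu^2/4}.
\]
\item Suppose that a feedback achieves exponential stability in mean as defined in~\cite{lam18}, that is, $\E d_B(t)\le\alpha\,d_B(0)e^{-\beta t}$. Then $\E F_t\ge1/2$ at $t=(2+\log\alpha)/\beta$, so $(2+\log\alpha)/\beta\ge2^{n-o(n)}$.
\item Suppose that the register is divided into disjoint blocks with one field each. The theorem applies to every block, because the filtration is arbitrary. Preparation in time polynomial in $n$ thus requires blocks of size $O(\log n)$.
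\end{enumerate}

\section{Lower Bound under Perfect Detection}\label{sec-perf}
For $\eta=1$ the dissipation~\eqref{diss} disappears. We recover a dissipation of order $1/n$ by replacing $|X|^2$ with a slightly smaller power.

\begin{thm}\label{perf}
Let the spins be identical with $\eta=1$, and let $0<\nu<1$. There is $c>0$, depending also on $\nu$, such that for large $n$, every initial product state and every admissible control,
\[
\PP\Big(\sup_{t\le e^{cn}}|\bar r_t|\ge|\bar r_0|+\nu\Big)\le e^{-cn}.
\]
In particular $T_n\ge(1+c')^n$ for some $c'>0$.
\end{thm}

\proof
Rescale time so that $\mu=1$. We use~\eqref{tri} with $E_i=0$, in a frame specified in Step 3. A bar denotes the average over the spins. Put
\[
Y_i=Z_iX_i,\qquad\iota_i=1-|r_i|^2,\qquad d_i=\iota_i^2+(1-z_i^2)|X_i|^2,\qquad x_*^2=\overline{|X|^2}.
\]
Let $\alpha=C_4/n$, with $C_4$ fixed in Step 2, and $\varepsilon=e^{-1/\alpha}$. Define
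\[
f_i=\frac{(\varepsilon^2+|X_i|^2)^{1-\alpha}}{2(1-\alpha)},\qquad\varphi(x)=(\varepsilon^2+x^2)^{-\alpha},\qquad\varphi_i=\varphi(|X_i|)\in[1/2,e^2].
\]
We take $n$ so large that $\alpha\le1/2$ and $\alpha^2\log^2n\le1/n$.

\textbf{Step 1: a correction term.} In this step the constants are absolute, and we omit the index $i$. We have $|v|\le|a-zr|\le(1-z^2)^{1/2}$ and $|X|\le|s|+(1-z^2)^{1/2}$. Since $\xi=\chi(\iota+|X|^2)-Z\,s\cdot X$,
\begin{equation}\label{noise}
\xi^2\le C(|s|^2+d),\qquad|v|^2\le2|s|^2+2|X|^2 .
\end{equation}
It\^o's formula gives $d\iota=-2\iota(1-z^2)dt-2\sqrt2\,z\iota\,dW$, so $\LL\iota\le-2\iota^2$. It also gives $\LL Y=-Y+O(|s|+|\xi|)$. With~\eqref{noise}, this yields
\begin{equation}\label{Ybar}
\LL|\bar Y|^2\le-|\bar Y|^2+C\big(|s|^2+\bar d+x_*^2/n\big).
\end{equation}
Next, with $\Theta=XX^\top/(\varepsilon^2+|X|^2)$,
\[
\LL f=\varphi\,\big[-|X|^2+(s\cdot X)^2+|v|^2-2\alpha\,v^\top\Theta v\big].
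\]
From $zX=s-v$ we get $2v^\top\Theta v\ge z^2X^\top\Theta X-2|s|^2\ge z^2|X|^2-\varepsilon^2-2|s|^2$. Expand $|v|^2$, and use $z=\chi Z+s\cdot X$ and $1-z^2+\alpha z^2\ge\frac12(\alpha+1-z^2)$. This gives
\begin{equation}\label{Lf}
\LL f\le-\tfrac14(\alpha+1-z^2)|X|^2-2\chi\,s\cdot\varphi Y+C(|s|^2+\varepsilon^2).
\end{equation}

To bound the cross term, note that $|\varphi(x)-\varphi(x_*)|\le2e^2\alpha|\log(x/x_*)|$ and $|X_i|\le\sqrt n\,x_*$. For $0\le x\le\sqrt n\,x_*$ we have $x|\log(x/x_*)|\le x_*+x\log n$. Hence
\[
|\overline{\varphi Y}|\le e^2|\bar Y|+C\alpha x_*\log n\le e^2|\bar Y|+Cx_*/\sqrt n .
\]
Let $U=\bar f+\bar\iota+c_2|\bar Y|^2$, with $c_2$ a small absolute constant. Then $0\le U\le C$, and by~\eqref{Ybar}, \eqref{Lf} and Young's inequality,
\begin{equation}\label{LU}
\LL U\le-c\,(\bar d+|\bar Y|^2)-(\alpha/4-C/n)\,x_*^2+C(|s|^2+\varepsilon^2).
\end{equation}

\textbf{Step 2: an exponential supermartingale.} By~\eqref{tri}, \eqref{noise} and $4\chi\bar Z\,s\cdot\bar X\le|s|^2\bar Z^2+4\chi^2|\bar X|^2$,
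\[
\LL\big(\bar Z^2+3|\bar X|^2\big)\le-|s|^2\bar Z^2-2\chi^2|\bar X|^2+\frac Cn\big(|s|^2+\bar d+x_*^2\big).
\]
On $\{\bar Z\ge\nu/4\}$ the first two terms sum to at most $-\frac{\nu^2}{32}(|s|^2+|\bar X|^2)$, because $|\bar X|^2\le\chi^2|\bar X|^2+|s|^2$. Define
\[
V=\bar Z^2+3|\bar X|^2+qU,\qquad\mathcal D=|s|^2+|\bar X|^2+|\bar Y|^2+\bar d .
\]
Choose $q=q(\nu)$ so small that $qU\le\nu^2/100$ and that the term $qC|s|^2$ coming from~\eqref{LU} is at most $\nu^2|s|^2/64$. Then choose $C_4$ so large that the total coefficient of $x_*^2$ is negative. From now on, constants may depend on $\nu$. For large $n$, on $\{\bar Z\ge\nu/4\}$,
\[
\LL V\le-c\mathcal D+C\varepsilon^2,\qquad\frac{d\langle V\rangle_t}{dt}\le\frac Cn\mathcal D .
\]
The second bound follows term by term from~\eqref{noise}, the equation for $\iota$, and $(X\cdot v)^2\le d$. Consequently, for a small $c_3>0$, the process $\exp(c_3n(V_t-C\varepsilon^2t))$ has nonpositive drift on $\{\bar Z\ge\nu/4\}$.

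\textbf{Step 3: excursions.} Let $p=|\bar r_0|+\nu/2$ and $T\le1/\varepsilon=e^{n/C_4}$. Let $\sigma\le T$ be a stopping time at which $|\bar r|=p$, and start the frame at $\sigma$ with $\ee=\bar r_\sigma/p$. Then $V_\sigma\le p^2+\nu^2/100$. By the maximal inequality, outside an event of conditional probability $e^{-cn}$, we have $V\le p^2+\nu^2/50$ until time $T$ or until $\bar Z=p/2$.

During that period $|\bar r|^2\le V<(p+\nu/2)^2$. If it ends with $\bar Z=p/2$, then $3|\bar r|^2\le V+2\bar Z^2\le1.58\,p^2$, so $|\bar r|<3p/4$. Thus an excursion of $|\bar r|$ from $p$ to $3p/4$ reaches $p+\nu/2$ before time $T$ with conditional probability at most $e^{-cn}$.

The process $|\bar r|^2$ lies in $[0,1]$ and has drift at most $2$. Summing its increments over the upcrossing intervals shows that $|\bar r|$ makes on average at most $C(1+T)$ upcrossings of $[3p/4,p]$ before time $T$. So $|\bar r|$ reaches $|\bar r_0|+\nu$ before $T$ with probability at most $C(1+T)e^{-cn}$, which proves the first assertion. The second follows with $\nu=1/2$, since $F\ge1/2$ implies $|\bar r|\ge1/2$ by the inequality of arithmetic and geometric means.\hfill$\square$

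\section{Feedback Controller Design}\label{sec-design}
We now show that feedback does beat trial and error for identical spins. The controller tilts the axis so slightly that spins flip one at a time. It also feeds back the total transverse fluctuation. As in stochastic cooling~\cite{vdm}, the contribution of each spin to this signal acts back on that spin with the right sign, while the other contributions act as noise.

Rescale time so that $\mu=1$. In the frame of Lemma~\ref{frame}, choose the axis $\cos\phi\;\ee+\sin\phi\;\ee'$, where $\ee'\perp\ee$ is a fixed unit vector. In this section $X_i$ denotes the scalar $\ee'\cdot r_i$. Then $z_i=Z_i\cos\phi+X_i\sin\phi$ and
\begin{equation}\label{planar}
\begin{aligned}
dX_i&=-X_i\cos^2\phi\,dt+\sqrt{2\eta}\,(\sin\phi-z_iX_i)\,dW_i,\\
dZ_i&=(-Z_i\sin^2\phi+X_i\sin2\phi)\,dt+\sqrt{2\eta}\,(\cos\phi-z_iZ_i)\,dW_i .
\end{aligned}
\end{equation}
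Fix $\Gamma\in[1,n]$ with $(1-\eta)\Gamma\le1$. Put $g=(n\Gamma)^{-1/2}$ and $\vartheta=(ne^\Gamma)^{-C_*}$, where $C_*$ is a large constant. Keep $\phi=0$ until the register is $\vartheta^8$-settled, and then repeat the following \emph{round} until all $Z_i$ are positive. Apply
\begin{equation}\label{law}
\phi_t=\vartheta+g\sum_jX_j(t)
\end{equation}
for a time $\Gamma$, and then $\phi=0$ until the register is again $\vartheta^8$-settled. The closed-loop equation has smooth coefficients. Since $\phi$ is a diffusion, the field contains a term proportional to the photocurrents.

\begin{thm}\label{upper}
For identical spins and $\Gamma$ as above, this controller gives
\[
T_n\le2^n\exp\big(-c\sqrt{n\Gamma}+C\Gamma+C\log n\big).
\]
In particular, $T_n\le2^ne^{-c\sqrt n}$ for every $\eta\in(0,1]$, and $T_n\le(2-c)^n$ for $\eta=1$.
\end{thm}

\proof
Consider one round starting at time $0$, and condition on its initial state. Let $\varsigma_i=\operatorname{sign}Z_i(0)$ and $p_i=(1-\varsigma_iZ_i)/2$. Initially $p_i\le\vartheta^8$ and $|X_i|\le2\vartheta^4$. We write $\mathcal R$ for any quantity bounded in absolute value by $(ne^\Gamma)^C\vartheta^4$, with $C$ independent of $C_*$. Taking $C_*$ large makes all such quantities below smaller than $n^{-10}\vartheta^2$.

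\textbf{Step 1: fourth-order terms.} Let $S=n^{-1/2}\sum_jX_j$, so that $|\phi|\le\vartheta+|S|$. The drifts of $X_i$ and $S$ point toward zero, and $|\sin\phi-z_iX_i|\le|\phi|+|X_i|$. The drift of $p_i$ is $O(\phi^2+X_i^2)$ and its diffusion coefficient is $O(p_i+|\phi X_i|)$. By It\^o's formula,
\[
\mathcal M(t)=\vartheta^4+\E S^4+\max_i\E(X_i^4+p_i^2)
\]
satisfies $\mathcal M(t)\le2\vartheta^4+C\int_0^t\mathcal M$. By Gr\"onwall's lemma, $\E\phi^4$, $\E X_i^4$ and $\E p_i^2$ are all of the form $\mathcal R$ on $[0,\Gamma]$.

\textbf{Step 2: the flips are biased.} By~\eqref{planar} and Step 1, $\vartheta\,\E X_i=\mathcal R$, and $\E X_iX_j=\mathcal R$ for $i\ne j$. With $y_i=\E X_i^2$, it follows that
\[
\E\,\phi X_i=gy_i+\mathcal R,\qquad\E\phi^2=\vartheta^2+g^2\sum_jy_j+\mathcal R .
\]
Since $|z_i-\varsigma_i|\le2p_i+\phi^2+|\phi X_i|$, we obtain
\begin{align*}
\dot y_i&=-\big(2(1-\eta)+4\eta\varsigma_ig\big)y_i+2\eta\Big(\vartheta^2+g^2\sum_jy_j\Big)+\mathcal R,\\
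\frac d{dt}\E p_i&=\tfrac12\E\phi^2-\varsigma_i\,gy_i+\mathcal R .
\end{align*}
The numbers $1-\eta$, $g$ and $ng^2$ are all at most $1/\Gamma$. Hence $c\vartheta^2t\le y_i(t)\le C\vartheta^2\Gamma$ on $[0,\Gamma]$, and $q:=\frac12\int_0^\Gamma\E\phi^2$ lies between $c\vartheta^2\Gamma$ and $C\vartheta^2\Gamma$. In particular
\[
g\int_0^\Gamma y_i\ge2\beta q,\qquad\text{where }\beta=c\sqrt{\Gamma/n}\le1/2 .
\]

While $\phi=0$, the processes $p_i$ and $p_ip_j$ ($i\neq j$) are martingales. At the end of the round each $p_i$ is within $\vartheta^8$ of $0$ or $1$. So spin $i$ changes sign with probability $\E p_i(\Gamma)+\mathcal R$, and two given spins both change sign with probability $\mathcal R$. We conclude that
\begin{itemize}
\item spin $i$ alone flips with probability at least $(1+\beta)q$ if $\varsigma_i=-1$, and at most $(1-\beta)q$ if $\varsigma_i=1$;
\item two or more spins flip with probability at most $n^{-3}q$.
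\end{itemize}

\textbf{Step 3: comparison with a biased Ehrenfest urn.} Suppose that $k\ge1$ signs are negative. A round changes the sign pattern with probability at least $q\ge c\vartheta^2$. Given a change, it is a single flip with probability at least $1-n^{-3}$. Given a single flip, $k$ decreases with probability at least
\[
\pi_k=\frac{k(1+\beta)}{k(1+\beta)+(n-k)(1-\beta)} .
\]

The birth-and-death chain with downward probabilities $\pi_k$ is the jump chain of $n$ independent two-state processes, with rate $1+\beta$ toward $+$ and rate $1-\beta$ toward $-$. From any initial state, they are all $+$ at time $\log n$ with probability at least $[\frac{1+\beta}2(1-n^{-2})]^n$. The number of jumps by that time is dominated by a Poisson variable of mean $2n\log n$, so it exceeds $n^2$ with probability at most $4^{-n}$. Let $H_j(k)$ be the probability that the chain reaches $0$ from $k$ within $j$ jumps. Then $H_{n^2}(k)\ge\frac12(\frac{1+\beta}2)^n$ for all $k$.

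We have $H_j(k-1)\ge H_j(k+1)$, since a path from $k+1$ to $0$ passes through $k-1$. By induction on $j$, the register reaches $k=0$ within $j$ changes with conditional probability at least $(1-n^{-3})^jH_j(k)$. The expected number of changes is therefore at most $4n^2(\frac2{1+\beta})^n$. The expected number of rounds is at most $C\vartheta^{-2}$ times larger. By~\eqref{settle}, each round has conditional expected length at most $Cn$. When $k=0$ we have $F\ge1/2$, and the first bound follows.

For the last assertions take $\Gamma=1$, and, when $\eta=1$, $\Gamma=c'n$ with $c'$ small.\hfill$\square$

Theorems~\ref{trial}, \ref{main}, \ref{perf} and~\ref{upper} together give the three results announced in the introduction.

\section{Conclusions and Future Works}
One feedback field stabilizes a register of monitored spins at an asymptotic rate that does not deteriorate with its size. Nevertheless, under (H), every causal controller needs time $2^{n-o(n)}$ to approach the target from the maximally mixed state. For identical spins we have also found the order of the second term in $\log T_n$, up to logarithmic factors, and shown that the base of the exponential drops when detection is perfect.

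For $\eta=1$, we have not determined the exact base, and we have not treated spins with different parameters. Our model assumes that the measurements are always on, that the spins do not interact, and that the field couples to them equally. It would be useful to know how little of this must be relaxed to obtain a polynomial preparation time. Another natural question is whether $n$ copies of an $N$-level system with imperfect detection require time $N^{n-o(n)}$.

\appendix
\section{Appendix}
\begin{lem}\label{prop}
Let $G=G_{\sigma,t}$ and $G'=G'_{\sigma,t}$ be the propagators for one axis path and two parameter pairs $(\omega,\mu)$, $(\omega',\mu')$ within the bounds (H).
\begin{enumerate}
\item[(i)] For each $v$, $|(G^\top)^{-1}v|$ is nondecreasing in $t$. The singular values of $G$ satisfy $1\ge\ell_1\ge\ell_2\ge\ell_3\ge e^{-\mu(t-\sigma)}$ and $\ell_2\le e^{-\mu(t-\sigma)/2}$.
\item[(ii)] There is $\theta_0<1$, depending only on $\Lambda$, such that $\|G\|\le1/2$ implies $\|G'\|\le\theta_0$.
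\end{enumerate}
\end{lem}

\proof
Let $\mathcal P$ be the projection onto $a_t^\perp$. The symmetric part of $\mathcal A_t$ is $-\mu\mathcal P$. This gives the monotonicity, the bounds on $\ell_1$ and $\ell_3$, and $\det G=e^{-2\mu(t-\sigma)}$. Hence $\ell_2^2\le\det G/\ell_3\le e^{-\mu(t-\sigma)}$.

For (ii), take a unit vector $v_0$ and put $v=Gv_0$, $v'=G'v_0$. Since $\mathcal A-\mathcal A'=\mathcal P(\mathcal A-\mathcal A')\mathcal P$,
\[
\frac d{dt}|v-v'|^2\le-2\mu|\mathcal P(v-v')|^2+C|\mathcal P(v-v')|\,|\mathcal Pv'|\le C|\mathcal Pv'|^2 .
\]
Also $1-|v'|^2=2\mu'\int_\sigma^t|\mathcal Pv'|^2$. Thus $|v'|\le\frac12+C(1-|v'|^2)^{1/2}$, which keeps $|v'|$ away from $1$.\hfill$\square$

\end{document}
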